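# Two Is the Critical Integrability Exponent of Tyches for Stochastic Viability with Positive Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aubin and Doss characterize the closed subsets in which a diffusion stays almost surely: they are those in which all the evolutions of an associated "tychastic" (control) system stay. We ask whether a closed subset in which the diffusion stays *with positive probability* must contain *at least one* tychastic evolution. The horizon is finite, the drift is bounded and Lipschitz, and the diffusion coefficient is bounded with a bounded Lipschitz derivative.

The answer depends on the integrability of the tyches. With square integrable tyches it is positive for almost every initial state, however degenerate the noise. With tyches in $L^q$, $q>2$, it is negative wherever the noise has locally constant nonzero rank and does not span the Stratonovitch drift. There we construct a closed subset that retains the diffusion with probability as close to one as we wish, and that all these evolutions leave at once.

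The exceptional initial states cannot be dispensed with in general, even for smooth coefficients and merely integrable tyches. As a consequence, a convex subset that is not closed can be tychastically invariant without being stochastically invariant. A polynomial bound on the transition density from a given state does restore a positive answer at that state, for $q<2$.

**Keywords:** stochastic viability, tychastic viability, support theorem, polar set, Hamilton-Jacobi equation, integrated maximum principle.

&nbsp;

Let $X:=\mathbf R^m$ and let $W$ be an $n$-dimensional Brownian motion. We consider the stochastic differential equation
$$d\xi=\gamma(\xi)dt+\sigma(\xi)dW(t)\tag{1}$$
and write $\xi_x$ for its solution starting at $x$. *Throughout the paper, $\gamma$ is bounded and Lipschitz, and $\sigma$ is bounded with a bounded Lipschitz derivative.* If $\sigma^i$ denote the columns of $\sigma$, the Stratonovitch drift $\mathbf s:=\gamma-\frac12\sum_iD\sigma^i\sigma^i$ is then bounded and Lipschitz. The tychastic system attached to (1) is
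$$x'(t)=\mathbf s(x(t))+\sigma(x(t))v(t).\tag{2}$$
A solution of (2) whose tyche $v(\cdot)$ belongs to $L^q$ is called an *$L^q$-evolution*.

In [4, Aubin & Doss], the Support Theorem of [19, Stroock & Varadhan] is used to identify the closed subsets invariant under (1) with those invariant under (2). These subsets are then described by their normal cones and contingent curvature. This line of work starts with [11, Doss]. It was extended to controlled equations in [9, Da Prato & Frankowska] and [7, Buckdahn, Quincampoix, Rainer & Teichmann], and the normal conditions were extended to less regular coefficients in [1, Abi Jaber, Bouchard & Illand] and [2, Abi Jaber & Tappe].

The equivalence translates "almost surely" into "for all tyches". Does "with positive probability" translate into "for some tyche"? A singleton contains a constant path and no Brownian path, so only one implication is at stake:

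> *If $\xi_x$ stays in a closed subset $K$ on $[0,T]$ with positive probability, is there an evolution of (2) from $x$ that stays in $K$?*

For an open subset, the Support Theorem gives the answer (see [6, Benaïm, Champagnat, Oçafrain & Villemonais] for its use with killed diffusions). For a closed one, it only provides an evolution in each neighborhood of $K$, with no bound on the tyches. The subset $K$ may well have empty interior.

Classical potential theory suggests that bounded tyches should do, since finely open, finely connected sets are polygonally connected ([13, Fuglede]). We shall see that this is misleading.

1. **Square integrable tyches suffice.** For every closed $K$, the answer is positive with $v\in L^2$ for Lebesgue almost every $x$ (Theorem 2.1).

2. **No higher exponent suffices.** Assume that $\sigma$ has constant nonzero rank near $x$ and that $\mathbf s(x)\notin\operatorname{Im}\sigma(x)$. For every $\varepsilon>0$, there is a closed $K$ in which $\xi_x$ stays on $[0,T]$ with probability at least $1-\varepsilon$, and in which no $L^q$-evolution from $x$, $q>2$, stays for any positive time (Theorem 4.1). When the rank is constant and nonzero on $X$, the exponent in the first statement can be raised only if every state is an equilibrium of (2) for some constant tyche (Corollary 4.2).

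3. **Exceptional states exist.** For some smooth equation in $\mathbf R^4$, the answer is negative at one state even with $v\in L^1$ (Theorem 5.1). It follows that closedness cannot be dropped from the implication "tychastic invariance implies stochastic invariance" (Corollary 5.2). If the density of $\xi_x(t)$ has an $L^2$ norm bounded by a power of $1/t$, the answer is positive at $x$ for all $q<2$ (Theorem 2.2), but not always for $q=2$.

The first statement is proved by the integrated maximum principle, a classical tool for heat kernel bounds ([5, Aronson], [10, Davies], [14, Grigor'yan]). We take as weight the value function of a constrained problem for (2). For Brownian motion, another route to it is to combine the time reversal of finite entropy laws of [12, Föllmer] with the superposition principle of [3, Ambrosio, Gigli & Savaré]. Deterministic flows reproducing the marginals of reflected diffusions are studied in [8, Cont].

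The second statement is the main result. Its closest predecessors concern the heat equation. Polar sets are compared with Hausdorff measures in [20, Taylor & Watson], and [16, Kaufman & Wu] shows that caloric measure on a graph $t=f(x)$ need not be equivalent to length (see the account in [15, Heurteaux]). Here we need a set that is missed by a general degenerate diffusion and met by *every* curve of an infinite dimensional family. We know of no earlier construction of this kind.

**Outline** — Section 1 introduces the probability of viability and the energy needed to remain viable. Section 2 compares them. In Section 3 we build random Cantor sets, called sieves, that stop the evolutions and let the diffusion through. Section 4 derives the failure above the exponent two and illustrates it on the Black-Scholes model. Section 5 deals with exceptional states and with subsets that are not closed. □

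## 1 Viability Probability and Tychastic Energy

The letter $c$ denotes positive constants that may change from line to line, $|C|$ is the Lebesgue measure of a subset $C$, and $\mathcal C_b^\infty$ is the space of smooth functions that are bounded together with each of their derivatives. Every closed subset is the zero set of a nonnegative function of $\mathcal C_b^\infty$.

By the Gronwall Lemma, an initial state and an integrable tyche determine a unique evolution.

**Lemma 1.1** *Let $1<q<\infty$. If $x_k\to x$ and $v_k\to v$ weakly in $L^q(0,T)$, the corresponding evolutions converge uniformly.*

**Proof** — They are uniformly Hölder continuous with exponent $1-1/q$. Any uniform cluster point satisfies the integral form of (2) with data $(x,v)$, and is therefore unique. □

We allow the constraints to depend on time. A *tube* is a closed subset $\mathcal K\subset[0,T]\times X$, and a path is *viable* on an interval if $(t,x(t))\in\mathcal K$ on this interval. A closed $K\subset X$ is identified with $[0,T]\times K$.

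**Definition 1.2** *Given a tube $\mathcal K$ and a compact target $C\subset X$, the* viability probability *is*
$$\mathbf p(x):=\mathbf P\big(\xi_x\text{ is viable on }[0,T]\text{ and }\xi_x(T)\in C\big).$$
*The* tychastic energy *$\mathbf e(x)\in[0,+\infty]$ is the infimum of $\int_0^T|v|^2dt$ over the evolutions from $x$ that are viable on $[0,T]$ and end in $C$.*

By Lemma 1.1, this infimum is attained when it is finite, and the subsets $\{\mathbf e\le M\}$ are compact.

## 2 Square Integrable Tyches

### 2.1 Almost Every Initial State

We set $\delta:=(\operatorname{div}\sigma^i)_{1\le i\le n}$ and agree that $0\cdot\infty=0$.

**Theorem 2.1** *For any tube, any compact target $C$ and any $0<\theta<1$,*
$$\int_X\mathbf p(x)^2e^{\theta\mathbf e(x)}dx\le e^{c_\theta T}|C|,\qquad c_\theta:=\|\operatorname{div}\mathbf s\|_\infty+\frac{\|\delta\|_\infty^2}{4(1-\theta)}.\tag{3}$$
*In particular, for almost every $x$, if $\xi_x$ is viable on $[0,T]$ with positive probability, then some $L^2$-evolution from $x$ is viable on $[0,T]$.*

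**Proof** — Take nonnegative $V,\Phi\in\mathcal C_b^\infty$ vanishing exactly on $\mathcal K$ and on $C$ respectively, and a smooth compactly supported $g\ge\mathbf 1_C$. For solutions of (1) and (2) starting from $x$ at time $t$, set
$$u(t,x):=\mathbf E\Big[g(\xi(T))e^{-\int_t^TV(r,\xi(r))dr}\Big],$$
$$S(t,x):=\inf_{v\in L^2}\Big\{\int_t^T\Big(\tfrac12|v(r)|^2+V(r,x(r))\Big)dr+\Phi(x(T))\Big\}.$$
We claim that
$$\int u(0,x)^2e^{2\theta S(0,x)}dx\le e^{c_\theta T}\int g^2e^{2\theta\Phi}dx.\tag{4}$$

Assume first that $\mathbf s,\sigma\in\mathcal C_b^\infty$, and write $A_0:=\mathbf s\cdot\nabla$ and $A_i:=\sigma^i\cdot\nabla$. The function $u$ is smooth and decays rapidly in $x$ with its derivatives, uniformly in $t$. By the Feynman-Kac formula,
$$-\partial_tu=A_0u+\tfrac12\sum_{i=1}^nA_i^2u-Vu.$$

Comparison with $v=0$ shows that $S$ is bounded and that the infimum may be restricted to a fixed ball of $L^2$. Hence $S$ is Lipschitz in $x$, by the Gronwall Lemma. It is then Lipschitz in $t$ by dynamic programming, because $\frac12|v|^2-c|v|$ is bounded below. Testing the dynamic programming inequality with constant tyches gives, almost everywhere,
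$$-\partial_tS\le A_0S-\tfrac12\sum_{i=1}^n(A_iS)^2+V.$$

Let $f:=u^2e^{2\theta S}$ and $J(t):=\int f\,dx$. The two relations above yield, for almost every $t$,
$$-J'\le\int A_0f+\sum_{i=1}^n\int\Big(e^{2\theta S}uA_i^2u-\theta f(A_iS)^2\Big)-2(1-\theta)\int Vf.$$
The first integral equals $-\int f\operatorname{div}\mathbf s$. Integrating by parts, completing the square and using convexity, we get
$$\begin{aligned}\int e^{2\theta S}uA_i^2u&=-\int e^{2\theta S}A_iu\,\big(A_iu+u(2\theta A_iS+\delta_i)\big)\\&\le\int f\Big(\theta A_iS+\frac{\delta_i}2\Big)^2\le\int f\Big(\theta(A_iS)^2+\frac{\delta_i^2}{4(1-\theta)}\Big).\end{aligned}$$
Thus $-J'\le c_\theta J$, which proves (4).

In the general case we mollify $\mathbf s$ and $\sigma$. This does not increase $c_\theta$. The mollified coefficients and the associated Itô drifts converge uniformly to $\mathbf s$, $\sigma$ and $\gamma$. Hence the corresponding functions $u$ and $S$ converge pointwise, and (4) follows from Fatou's Lemma.

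Now $u(0,\cdot)\ge\mathbf p$. Letting $g$ decrease to $\mathbf 1_C$, we obtain
$$\int\mathbf p^2e^{2\theta S(0,\cdot)}\le e^{c_\theta T}|C|.$$
Replace $(V,\Phi)$ by $(kV,k\Phi)$. The resulting functions $S_k(0,\cdot)$ increase to a limit $S_\infty$. If $S_\infty(x)<\infty$, almost optimal tyches are bounded in $L^2$, and $\int V+\Phi$ tends to $0$ along their evolutions. By Lemma 1.1, a weak cluster point governs a viable evolution ending in $C$, so that $\mathbf e(x)\le2S_\infty(x)$. Monotone convergence gives (3).

The last statement follows by taking for $C$ the closed balls of integer radius centered at $0$. □

### 2.2 A Given Initial State

**Theorem 2.2** *Fix $x\in X$. Assume that $\xi_x(t)$ has a density $\rho_t$ satisfying $\|\rho_t\|_{L^2}\le ct^{-N}$ for some $N$ and all $0<t\le T$. If $\xi_x$ is viable in a tube on $[0,T]$ with positive probability, then there is a viable evolution from $x$ whose tyche belongs to $L^q(0,T)$ for all $q<2$.*

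The assumption holds for $\mathcal C_b^\infty$ coefficients satisfying the parabolic Hörmander condition at $x$, by the bound $\|\rho_t\|_\infty\le ct^{-N}$ of [17, Kusuoka & Stroock].

**Proof** — Choose a closed ball $C_0$ such that the event $E$ on which $\xi_x$ is viable and ends in $C_0$ has positive probability. Let $t_k:=2^{-k}T$ and $M\ge1$. Define inductively $C_{k+1}$ as the set of states from which some evolution, viable on $[t_{k+1},t_k]$ and of energy at most $M(k+1)$ there, reaches $C_k$ at time $t_k$.

These subsets are compact. Since $\sum_k\sqrt{(k+1)t_k}<\infty$, they all lie in a ball of radius $c\sqrt M$. The Markov property, the Cauchy-Schwarz inequality and (3) on $[t_{k+1},t_k]$ with $\theta=\frac12$ give
$$\mathbf P\big(E,\ \xi_x(t_k)\in C_k,\ \xi_x(t_{k+1})\notin C_{k+1}\big)\le c\,2^{Nk}M^{m/4}e^{-M(k+1)/4}.$$
For $M$ large, the sum over $k$ is less than $\mathbf P(E)$. Some sample path then satisfies $\xi_x(t_k)\in C_k$ for all $k$. In particular, there are points $x_k\in C_k$ converging to $x$.

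By concatenation, there is an evolution from $x_k$ at time $t_k$, viable on $[t_k,T]$, with energy at most $M(j+1)$ on $[t_{j+1},t_j]$ for each $j<k$. Extend it backward to $[0,t_k]$ with the tyche $0$. The initial states converge to $x$, and the tyches $v_k$ satisfy
$$\int_0^T|v_k|^q\le\sum_j(M(j+1))^{q/2}t_j^{1-q/2}<\infty\qquad(1\le q<2).$$
A weak cluster point in $L^{3/2}$ obeys the same bounds. Its evolution is viable by Lemma 1.1, since the tube is closed. □

**Example: Loss of the Exponent Two at the Initial Time** — Let $\xi=W$ in $\mathbf R^3$, starting at $0$, and let $T=1$. Its graph meets the compact subset
$$\{4^{-k}\}\times\{|x|\le\varepsilon k^{-1/2}2^{-k}\},\qquad k\ge1,$$
with probability at most $c\varepsilon^3k^{-3/2}$. Remove from $[0,1]\times X$ open neighborhoods of these subsets, so small that each probability is at most doubled. Then $W$ is viable in the remaining tube with probability at least $1-c\varepsilon^3$.

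For an $L^2$-evolution from $0$, we have
$$2^k|x(4^{-k})|\le\sum_{j\ge k}2^{k-j}\|v\|_{L^2(4^{-j-1},4^{-j})},$$
and the right-hand side is square summable by Young's inequality. Viability would force the left-hand side to exceed $\varepsilon k^{-1/2}$. So no $L^2$-evolution from $0$ is viable. □

## 3 Sieves

**Definition 3.1** *A state $x$ is* transversal *if the rank of $\sigma$ is constant and nonzero near $x$ and if $\mathbf s(x)\notin\operatorname{Im}\sigma(x)$. We denote by $U$ the open subset of transversal states.*

### 3.1 A Quasi-Distance

Fix $x_0\in U$. The orthogonal projection of $\mathbf s(x_0)$ onto $\ker\sigma(x)^*$ is Lipschitz in $x$ near $x_0$, and does not vanish at $x_0$. Choose orthonormal coordinates $x=(y,z)\in\mathbf R^{m-1}\times\mathbf R$ whose $z$-axis, called vertical, is directed by its value at $x_0$.

Dividing this projection by its last component, we get a field $\alpha(x)=(-a(x),1)$, an open ball $B\subset U$ around $x_0$ and $c_0>0$ such that
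$$\forall\,x\in B,\qquad\sigma(x)^*\alpha(x)=0,\qquad\langle\alpha(x),\mathbf s(x)\rangle\ge c_0,\qquad\|\sigma_y(x)\|\ge c_0.\tag{5}$$
Here $\sigma_y$ consists of the first $m-1$ rows of $\sigma$. It does not vanish because the last row is a combination of the others. We extend $a$ to a bounded Lipschitz map on $X$ and set
$$d(x_1,x_2):=|y_2-y_1|+|\langle\alpha(x_1),x_2-x_1\rangle|^{1/2},\qquad D(x,r):=\{\bar x\mid d(x,\bar x)\le r\}.$$

When $d(x_1,x_2)\le1$, we have $|x_1-x_2|\le c\,d(x_1,x_2)$. As $a$ is bounded, $|a(x_1)-a(x_2)|\le c\,d(x_1,x_2)$ in all cases. Therefore
$$|\langle\alpha(x_1)-\alpha(x_2),x_3-x_2\rangle|\le c\,d(x_1,x_2)\,|y_3-y_2|.\tag{6}$$
It follows that, for some $A\ge1$,
$$d(x_2,x_1)\le A\,d(x_1,x_2),\qquad d(x_1,x_3)\le A\big(d(x_1,x_2)+d(x_2,x_3)\big).\tag{7}$$
The subset $D(x,r)$ meets the vertical line over $\bar y$ only if $|\bar y-y|\le r$, and then along a segment of length $2r^2$. Its volume is $cr^{m+1}$.

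### 3.2 A Random Tree of Plates

For $j\ge2$, let
$$r_j:=2^{-j^2},\qquad\kappa_j:=r_j/r_{j+1}=2^{2j+1},\qquad\ell_j:=(1-1/j)\,r_j.$$
The *plate* of generation $j$ centered at $\bar x$ is
$$\Pi_j(\bar x):=\{x\mid|y-\bar y|_\infty\le\ell_j,\ \langle\alpha(\bar x),x-\bar x\rangle=0\}.$$
We shall cut each plate into pieces, enlarge the pieces slightly and move them vertically at random.

Fix a large $j_0$. Generation $j_0$ consists of a single node, the root, whose center is uniformly distributed in $B$. Let $Q$ be a node of generation $j$, with center $x_Q=(y_Q,z_Q)$. Divide $[-\ell_j,\ell_j]^{m-1}$ into $\kappa_j^{m-1}$ equal cubes. To the center $e$ of each of these cubes corresponds a child $Q'$ of $Q$, centered at
$$x_{Q'}:=x_Q+\big(e,\ \langle a(x_Q),e\rangle+r_j^2\zeta_{Q'}\big).\tag{8}$$
The $\zeta_{Q'}$ are uniform on $[0,1]$. They are independent of each other and of the center of the root, and the whole tree is independent of the diffusion.

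Since $d(x_Q,x_{Q'})\le cr_j$, the centers converge along each branch, uniformly with respect to the branch. Let $Z_Q$ be the compact set of limits along the branches through $Q$. It is the union of the sets $Z_{Q'}$ over the children of $Q$. By (7) and the inequality $\sum_iA^{i+1}r_{j+i}\le cr_j$,
$$Z_Q\subset D(x_Q,cr_j).\tag{9}$$
The *sieve* is the $\sigma$-compact set $Z_{\rm root}\cap B$.

For fixed $\zeta_{Q'}$, the map $x_Q\mapsto x_{Q'}$ translates $y$, and is increasing on each vertical line with slope at least $1-cr_j$. We take $j_0$ so large that $cr_{j_0}\le\frac12$. The map then multiplies the supremum of a probability density by at most $(1-cr_j)^{-1}$. Hence all the centers have densities bounded by a single constant. Generation $j$ has $(r_{j_0}/r_j)^{m-1}$ nodes, so that
$$\forall\,x\in X,\ \forall\,R>0,\qquad\mathbf E\,\#\{Q\text{ of generation }j\mid x_Q\in D(x,Rr_j)\}\le cR^{m+1}r_j^2.\tag{10}$$

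### 3.3 The Evolutions Are Stopped

**Lemma 3.2** *Let $x(\cdot)$ be an $L^q$-evolution, $q>2$, defined on a nondegenerate compact interval $J$ and with values in $B$. For every sufficiently large $j_0$, there is a nonempty open subset $O\subset B$ such that $x(\cdot)$ meets every sieve whose root has generation $j_0$ and center in $O$, whatever the values of the $\zeta_Q$.*

**Proof** — We may assume that $q<\infty$. With $\beta:=1-1/q>\frac12$, we have $\int_t^{t+h}|x'|\le Hh^\beta$ on $J$ for some $H$. By (5), $\langle\alpha(x(t)),x'(t)\rangle\ge c_0$ almost everywhere.

Set $h_j:=4r_j^2/c_0$. Since $2\beta>1$, for large $j$,
$$Hh_j^\beta\le\frac{r_{j+1}}{j(j+1)}=\ell_{j+1}-\frac{\ell_j}{\kappa_j}.\tag{11}$$

We first show that, for $j$ large, if $[t-h_j,t+h_j]\subset J$ and
$$|y(t)-\bar y|_\infty\le\ell_j/\kappa_j,\qquad|\langle\alpha(\bar x),x(t)-\bar x\rangle|\le2r_j^2,\tag{12}$$
then $x(\cdot)$ meets $\Pi_{j+1}(\bar x)$ during $[t-h_j,t+h_j]$.

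On this interval, (11) gives $|y(\cdot)-\bar y|_\infty\le\ell_{j+1}$ and $|x(\cdot)-\bar x|\le cr_j$. The function $g:=\langle\alpha(\bar x),x(\cdot)-\bar x\rangle$ thus satisfies $g'\ge c_0-cr_j|x'|$. Over each half of the interval, its increment is at least $4r_j^2-cr_jr_{j+1}\ge3r_j^2$. As $|g(t)|\le2r_j^2$, it vanishes somewhere, which proves the assertion.

Next, suppose that $x(t)\in\Pi_j(x_Q)$. Some child $Q'$ satisfies $|y(t)-y_{Q'}|_\infty\le\ell_j/\kappa_j$. By (8), $\langle\alpha(x_Q),x(t)-x_{Q'}\rangle=-r_j^2\zeta_{Q'}$. By (6), replacing $\alpha(x_Q)$ with $\alpha(x_{Q'})$ changes this number by at most $cr_jr_{j+1}\le r_j^2$. So (12) holds with $\bar x=x_{Q'}$.

Finally, let $t$ be the midpoint of $J$, and take $j_0$ so large that the above applies for $j\ge j_0-1$ and that $\sum_{j\ge j_0-1}h_j<|J|/2$. Condition (12) with $j=j_0-1$ holds for all $\bar x$ in an open neighborhood $O\subset B$ of $x(t)$. Starting from a root centered in $O$, we obtain by induction a branch $(Q_j)$ and times $t_j\in J$ such that
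$$x(t_j)\in\Pi_j(x_{Q_j}),\qquad|t_{j+1}-t_j|\le h_j.$$
The point $x(\lim t_j)=\lim x_{Q_j}$ belongs to the sieve. □

### 3.4 The Diffusion Passes Through

The bound (10) says that the diffusion comes close to a bounded mean number of plates in each generation. This is the situation of a critical branching process, and the next proof is modeled on its extinction.

**Lemma 3.3** *Let $\xi$ be a solution of (1) with an arbitrary initial law, independent of the sieve. Almost surely, $\xi$ never meets the sieve.*

**Proof** — Fix an integer horizon $T$. The *intervals of generation $j$* are the intervals $I=[kr_j^2,(k+1)r_j^2]\subset[0,T]$, $k$ an integer. Let $\xi_I$ be the value of $\xi$ at the left end of $I$, let $y_I$ be its $y$-component, and set
$$R_I:=1+\mathbf 1_{\{\xi_I\in B\}}\,r_j^{-1}\sup_{t\in I}d(\xi_I,\xi(t)).$$
When $\xi_I\in B$, (5) shows that the martingale part of $\langle\alpha(\xi_I),\xi(t)-\xi_I\rangle$ has the integrand $\alpha(\xi_I)^*(\sigma(\xi(t))-\sigma(\xi_I))$. By the Burkholder-Davis-Gundy inequality ([18, Revuz & Yor], Chapter IV), the suprema over $I$ of $|\xi(t)-\xi_I|$ and of $|\langle\alpha(\xi_I),\xi(t)-\xi_I\rangle|$ are then of order $r_j$ and $r_j^2$ in every $L^p$, $p<\infty$. Hence *each moment of $R_I$ is bounded uniformly in $j$ and $I$.*

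*Step 1: counting the contacts.* Let $Q$ and $I$ be of generation $j$. The pair $(Q,I)$ is a *contact* if $\xi(I)\subset B$ and $\xi(I)\cap Z_Q\ne\emptyset$. By (7) and (9), there is a constant $c_1$ such that every contact satisfies
$$x_Q\in D(\xi_I,c_1R_Ir_j).\tag{13}$$
By (10), the expected number of pairs satisfying (13) is at most
$$c\sum_I\mathbf E[R_I^{m+1}]\,r_j^2\le c_2,$$
where $c_2$ does not depend on $j$. The expected number $n_j$ of contacts of generation $j$ is thus at most $c_2$.

If $\xi$ meets the sieve during $[0,T]$, there are contacts in all large generations, because $B$ is open. So it is enough to prove that all the $n_j$ vanish.

*Step 2: no single child is likely to be met.* Let $\mathcal G_j$ be generated by the path $\xi$ and by the centers up to generation $j$. For $I$ of generation $j$ and $Q'$ of generation $j+1$, set
$$p_{Q',I}:=\mathbf P\big(\xi(I)\subset B,\ \xi(I)\cap Z_{Q'}\ne\emptyset\ \big|\ \mathcal G_j\big).$$
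We claim that
$$\varepsilon_j:=\mathbf E\sum_{Q',I}p_{Q',I}^2\longrightarrow0.\tag{14}$$

The event defining $p_{Q',I}$ implies that $(Q',I')$ is a contact for one of the $\kappa_j^2$ intervals $I'\subset I$ of generation $j+1$. Given $\mathcal G_j$, the component $y_{Q'}$ is known and $z_{Q'}$ is uniform on a segment of length $r_j^2$. Hence (13) yields
$$p_{Q',I}\le\frac{2c_1^2}{\kappa_j^2}\sum_{I'\subset I}R_{I'}^2\,\mathbf 1_{\{|y_{Q'}-y_{I'}|\le c_1R_{I'}r_{j+1}\}}.$$
Squaring, and recalling that $p_{Q',I}=0$ unless $\xi(I)\subset B$, we find $p_{Q',I}\le\Delta_I$, where
$$\Delta_I^2:=\frac{4c_1^4}{\kappa_j^4}\sum_{I',I''\subset I}R_{I'}^2R_{I''}^2\,\mathbf 1_{E(I',I'')},$$
$$E(I',I''):=\big\{\xi_{I'},\xi_{I''}\in B,\ |y_{I'}-y_{I''}|\le c_1(R_{I'}+R_{I''})r_{j+1}\big\}.$$
The variable $\Delta_I$ depends on $\xi$ only.

Suppose that $I''=I'+h$, with $h=kr_{j+1}^2\le r_j^2$ and $k\ge1$. Then
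$$y_{I''}-y_{I'}=\sqrt h\,\sigma_y(\xi_{I'})G+\varrho,\qquad\mathbf E|\varrho|\le ch,$$
where $G$ is a standard Gaussian vector independent of $\xi_{I'}$. On $E(I',I'')$, the norm $|\sigma_y(\xi_{I'})G|$ is therefore bounded by a variable whose mean is at most $c(k^{-1/2}+r_j)$. On the other hand, (5) gives
$$\forall\,\eta>0,\qquad\mathbf P\big(\xi_{I'}\in B,\ |\sigma_y(\xi_{I'})G|\le\eta\big)\le c\eta.$$
By Markov's inequality and optimization in $\eta$,
$$\mathbf P(E(I',I''))\le c\,(k^{-1/2}+r_j)^{1/2}.$$

The pairs of subintervals of $I$ that are fewer than $\kappa_j$ steps apart form a proportion at most $2/\kappa_j$ of all pairs. Since $\kappa_j\to\infty$, the Cauchy-Schwarz inequality and the moment bounds give $\max_I\mathbf E\Delta_I^2\to0$.

Finally, (10) and (13) imply
$$\mathbf E\Big[\sum_{Q'}p_{Q',I}\ \Big|\ \xi\Big]\le c\sum_{I'\subset I}R_{I'}^{m+1}r_{j+1}^2.$$
Consequently
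$$\varepsilon_j\le c\sum_I\sum_{I'\subset I}\mathbf E[\Delta_IR_{I'}^{m+1}]\,r_{j+1}^2\le cT\max_I(\mathbf E\Delta_I^2)^{1/2},$$
which proves (14).

*Step 3: extinction.* For $(Q,I)$ of generation $j$, let $\Lambda_{Q,I}$ be the sum of the $p_{Q',I}$ over the children $Q'$ of $Q$. Given $\mathcal G_j$, the sets $Z_{Q'}$ are independent. With products taken over the children of $Q$, we thus have
$$n_j=\mathbf E\sum_{Q,I}\Big(1-\prod_{Q'}(1-p_{Q',I})\Big)\le\mathbf E\sum_{Q,I}\Lambda_{Q,I}\le n_{j+1}.\tag{15}$$
So the bounded sequence $(n_j)$ is nondecreasing, and it converges.

Since $0\le e^{-p}-(1-p)\le p^2$ on $[0,1]$, the equality in (15) also gives
$$n_j\le\mathbf E\sum_{Q,I}(1-e^{-\Lambda_{Q,I}})+\varepsilon_j.$$
Setting $\varphi(\Lambda):=\Lambda-1+e^{-\Lambda}$, we infer that
$$\mathbf E\sum_{Q,I}\varphi(\Lambda_{Q,I})\le n_{j+1}-n_j+\varepsilon_j\longrightarrow0.$$

For each $\eta>0$, there is a constant $c_\eta$ such that $\Lambda\le\eta+c_\eta\varphi(\Lambda)$ for all $\Lambda\ge0$. Moreover $\Lambda_{Q,I}=0$ unless (13) holds, because (13) is a $\mathcal G_j$-measurable condition. By (15) and Step 1,
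$$n_j\le\eta c_2+c_\eta\,\mathbf E\sum_{Q,I}\varphi(\Lambda_{Q,I}).$$
Letting $j\to\infty$ and then $\eta\to0$, we get $\lim n_j=0$. Being nonnegative and nondecreasing, the sequence vanishes identically. □

## 4 Failure above the Exponent Two

**Theorem 4.1** *Let $\xi$ be a solution of (1) with any given initial law, and let $U$ be the set of transversal states.*

1. *There is a $\sigma$-compact subset $Z\subset U$ that $\xi$ almost surely never meets, and that is met by every $L^q$-evolution, $q>2$, staying in $U$ during a nondegenerate interval.*

2. *For all $T,\varepsilon>0$, there is a closed subset $K\subset X$ such that*
$$\mathbf P\big(\forall\,t\in[0,T],\ \xi(t)\in K\big)\ge1-\varepsilon$$
*and such that no $L^q$-evolution, $q>2$, starting in $U$ is viable in $K$ on any interval $[0,t]$, $t>0$.*

**Proof** — Cover $U$ by countably many balls $B$ as in Section 3.1. For each ball and each admissible $j_0$, draw an infinite sequence of independent sieves. Almost surely, the centers of the roots of each sequence are dense in $B$.

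By Lemma 3.3 and Fubini's Theorem, we can fix a realization with this property whose union $Z$ is almost surely missed by $\xi$. An evolution staying in $U$ stays in one of the balls during a nondegenerate compact interval. It meets $Z$ by Lemma 3.2. This proves the first statement.

Write $Z=\bigcup_{i\ge1}Z_i$ with $Z_i$ compact. Almost surely, the compact subset $\xi([0,T])$ is at a positive distance from $Z_i$. So $Z_i$ has an open neighborhood $O_i$ that $\xi$ meets during $[0,T]$ with probability at most $2^{-i}\varepsilon$. The subset $K:=X\setminus\bigcup_iO_i$ has the required properties. □

**Corollary 4.2** *Assume that the rank of $\sigma$ is constant and nonzero on $X$. Let $T>0$ and $2<q\le\infty$. The following conditions are equivalent:*

1. *for every closed $K$ and almost every $x$, if $\xi_x$ is viable in $K$ on $[0,T]$ with positive probability, then some $L^q$-evolution from $x$ is viable in $K$ on $[0,T]$;*

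2. *$\mathbf s(x)\in\operatorname{Im}\sigma(x)$ for every $x\in X$.*

**Proof** — Under the second condition, a constant tyche keeps any $x\in K$ at rest. If it fails, $U$ contains a ball. Theorem 4.1, applied with the uniform law on this ball and $\varepsilon=\frac12$, contradicts the first condition. □

**Example: Knock-Out Regions in the Black-Scholes Model** — Time and the logarithm of the price obey
$$d\tau=dt,\qquad d\xi_1=\rho\,dt+\sigma\,dW(t),$$
with constants $\rho$ and $\sigma>0$. Every state of $\mathbf R^2$ is transversal. Consider a contract that is cancelled when $(\tau,\xi_1)$ enters a given open region.

Fix the initial price. By Theorem 4.1, the region can be chosen so that cancellation before $T$ has probability at most $\varepsilon$, although it occurs immediately in every scenario whose rate of return belongs to some $L^q$, $q>2$. A tychastic analysis with bounded returns, however large the bound, finds this contract worthless.

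Square integrable returns behave differently. Regard the complement of the region as a tube for $\xi_1$. By Theorem 2.1, for almost every initial price, a contract that survives with positive probability also survives in some scenario with square integrable returns. By Theorem 2.2, the same holds for every initial price with returns in $L^q$, $q<2$. □

## 5 Exceptional States and Subsets That Are Not Closed

When the transition laws are very concentrated, the current state can record the past of the noise. A constraint on the state can then force the noise to have infinite variation.

**Theorem 5.1** *For every $\varepsilon>0$, there are an equation (1) in $\mathbf R^4$, with $\gamma\in\mathcal C_b^\infty$, $n=1$ and $\sigma$ constant, and a closed subset $K$ with the following properties. The solution $\xi_0$ is viable in $K$ on $[0,1]$ with probability at least $1-\varepsilon$, and no $L^1$-evolution from $0$ is viable in $K$ on any interval $[0,t_0]$, $t_0>0$.*

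**Proof** — Let $b(t):=e^{-1/t^2}$ for $t>0$ and $b(t):=0$ for $t\le0$. For $t>0$, set $\lambda:=b'/b=2t^{-3}$. Fix a smooth nonzero function $\psi$ with values in $[0,1]$ and compact support in $]1,2[$. For a continuous function $w$ with $w(0)=0$, and for $k\ge1$, define
$$D_w(t):=w(t)-\frac1{b(t)}\int_0^tb'w,\qquad F_k(w):=\int\psi(2^kt)\sqrt{\lambda(t)}\,\sin^2\!\big(\sqrt{\lambda(t)}D_w(t)\big)dt.$$
These functionals separate absolutely continuous paths from Brownian ones.

If $w$ is absolutely continuous on $[0,t_0]$, then $D_w(t)=b(t)^{-1}\int_0^tbw'$. Using $\sin^2r\le|r|$ and Fubini's Theorem,
$$\sum_{2^{1-k}\le t_0}F_k(w)\le\int_0^{t_0}\lambda|D_w|\le\int_0^{t_0}|w'(r)|\,b(r)\Big(\int_r^{t_0}\frac{b'}{b^2}\Big)dr\le\int_0^{t_0}|w'|.$$
In particular,
$$F_k(w)\longrightarrow0.\tag{16}$$

For Brownian motion, $G(t):=\sqrt{\lambda(t)}D_W(t)=\sqrt{\lambda(t)}\,b(t)^{-1}\int_0^tb\,dW$ is a centered Gaussian process. Put $\Gamma(t):=\int_0^tb^2$. By l'Hôpital's rule, the variance $\lambda\Gamma/b^2$ of $G(t)$ tends to $\frac12$ as $t\to0$. For $1\le r<r'\le2$, the correlation of $G(2^{-k}r)$ and $G(2^{-k}r')$ is $(\Gamma(2^{-k}r)/\Gamma(2^{-k}r'))^{1/2}$, which tends to $0$. Dominated convergence, applied to the mean and to the variance, shows that
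$$2^{-k/2}F_k(W)=\sqrt2\int_1^2\psi(r)\,r^{-3/2}\sin^2G(2^{-k}r)\,dr$$
converges in $L^2$ to a positive constant. We can therefore choose an infinite set $\mathcal N$ of positive integers and $R>0$ such that the event
$$E:=\Big\{\sup_{[0,1]}|W|\le R\ \text{ and }\ F_k(W)\ge1\text{ for all }k\in\mathcal N\Big\}$$
has probability at least $1-\varepsilon$.

We now let the equation compute the $F_k$. Take $\chi\in\mathcal C_b^\infty$ equal to the identity on $[-R,R]$, and set
$$f_k(\tau,w,y):=\psi(2^k\tau)\sqrt{\lambda(\tau)}\,\sin^2\!\Big(\sqrt{\lambda(\tau)}\Big(\chi(w)-\frac{\chi(y)}{b(\tau)}\Big)\Big),$$
extended by $0$ for $\tau\le0$. Each $f_k$ belongs to $\mathcal C_b^\infty$. Choose $\beta_k>0$ with $\beta_{k+1}\le\beta_k/2$ and $\beta_k\|f_k\|_{\mathcal C^k}\le2^{-k}$. The system
$$\begin{cases}i)&d\tau=dt\\ ii)&dw=dW(t)\\ iii)&dy=b'(\tau)\chi(w)dt\\ iv)&dz=\sum_{k\in\mathcal N}\beta_kf_k(\tau,w,y)dt\end{cases}$$
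has $\mathcal C_b^\infty$ coefficients. Its tychastic system is obtained by replacing $ii)$ with $w'=v$.

Consider a solution of either system starting from $0$. As long as $|w|\le R$, we also have $|y|\le R$. The component $z$ is nondecreasing, and
$$z(2^{1-k})=\sum_{j\in\mathcal N,\ j\ge k}\beta_jF_j(w).$$
Define the closed subset
$$K:=\{|w|\le R\}\cap\bigcap_{k\in\mathcal N}\big\{\tau\le2^{1-k}\ \text{ or }\ z\ge\beta_k\big\}.$$
On $E$, the diffusion is viable in $K$ on $[0,1]$. An $L^1$-evolution from $0$ viable on $[0,t_0]$ would satisfy, for all large $k\in\mathcal N$,
$$\beta_k\le z(2^{1-k})\le2\beta_k\sup_{j\ge k}F_j(w).$$
This contradicts (16). □

The stochastic invariance of a subset that is not closed does not imply its tychastic invariance, as planar Brownian motion in the punctured plane shows. We can now see that the opposite implication fails as well.

**Corollary 5.2** *Let $H\subset\mathbf R^5$ be the convex subset formed by the origin and the open half-space $\{x_5>0\}$. For every $\varepsilon>0$, there is an equation (1), with $\gamma\in\mathcal C_b^\infty$ and $\sigma$ constant, such that every $L^1$-evolution starting in $H$ remains in $H$ forever, whereas*
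$$\mathbf P\big(\forall\,t\in\,]0,1],\ \xi_0(t)\notin H\big)\ge1-\varepsilon.$$

**Proof** — Add to the system of Theorem 5.1 the equation $dx_5=V(\tau,w,y,z)dt$, where $V\in\mathcal C_b^\infty$ is nonnegative and vanishes exactly on $K$. The component $x_5$ is nondecreasing. Along every evolution from $0$, it is positive at all positive times, by Theorem 5.1. So $H$ is tychastically invariant. On the event $E$, however, the diffusion from $0$ satisfies $x_5(t)=0$ and $\tau(t)=t\ne0$ for $0<t\le1$. □
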